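# Learning Programs over Solvable Groups from Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà and Thérien showed that programs of length $s$ on $n$ variables over a group in $\mathbf{G_p}\star\mathbf{Ab}$ can be learned from Membership queries in time $n^{O(\log s)}$. We reduce the time to a polynomial in $n$ and $s$. The algorithm is deterministic and nonadaptive, asks $(s\log n)^{O(1)}$ queries, and rests on an explicit polynomial-size hitting set for $\mathrm{MOD}_p\circ\mathrm{MOD}_m$ circuits. We also show that the direct product of such a group with any nilpotent group can be identified from polynomially many Membership queries, and can be learned in quasipolynomial time. Among groups with nilpotent commutator subgroup, the divisors of these products are exactly the polynomially identifiable ones. Polynomial identification of any further group would prove an open case of the Constant Degree Hypothesis.

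## 1 Introduction

In Angluin's model of Exact learning [Ang88], an algorithm with only Membership queries must reconstruct a function from its values at chosen points. Gavaldà and Thérien [GT09] studied this task for programs over a finite monoid. Since nonsolvable groups and monoids that are not groups compute all conjunctions by short programs [Bar89, GTT06], only solvable groups can be learned in this way.

Two classes of solvable groups are treated in [GT09]. For nilpotent groups, polynomially many queries determine the target. For groups in $\mathbf{G_p}\star\mathbf{Ab}$, which correspond to $\mathrm{MOD}_p\circ\mathrm{MOD}_m$ circuits, Theorem 9 of that paper gives an algorithm with $n^{O(\log s)}$ time and queries. To our knowledge, this has remained the best deterministic bound for the class. Polynomial time is possible with the help of Equivalence queries [BBTV97], or with random bits and a probability of error (see Section 4.2).

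We improve the theorem both in running time and in the groups it covers.

**Polynomial time.** Programs over every group in $\mathbf{G_p}\star\mathbf{Ab}$ are learnable in deterministic polynomial time from nonadaptive Membership queries (Theorem 3). This is our main result. Most of the work goes into constructing the set of queries.

**A larger class of groups.** After taking a direct product with an arbitrary nilpotent group, polynomially many queries still identify the target, and learning is possible in quasipolynomial time (Theorem 7). This does not follow from results about the two factors: as noted in [GT09], learnability is not known to be preserved by direct products.

**Limits.** For every remaining group, identification from polynomially many Membership queries is either impossible or implies a circuit lower bound that has been open since [BST90] (Theorem 8).

## 2 Background

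### 2.1 Programs and Learning

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. All groups are finite, and $G'$ is the commutator subgroup of $G$.

A *program* over $G$ is a list of instructions. Each one reads a boolean variable and emits one of two elements of $G$, or emits a constant. The *value* of the program is the product of the emitted elements, and the program accepts if its value lies in a given subset of $G$. The class of boolean functions so computed is $\mathcal B(G)$. A *projection* replaces each variable by a constant, a variable or a negated variable. It does not increase program length.

As in [GT09], the group is fixed, and the Learner receives $n$ and a bound $s$ on the length of a program for the target. In asymptotic bounds $n,s\ge4$, and implied constants may depend on the group. A Learner is *nonadaptive* if its queries depend only on $n$ and $s$. For *identification* we count queries only. For *learning* we also count time, and the hypothesis must equal the target everywhere and be evaluable within the stated time. It need not be a program over $G$.

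### 2.2 Groups and Sums of Characters

The variety $\mathbf{G_p}\star\mathbf{Ab}$ consists of the groups $G$ for which $G'$ is a $p$-group. We let $\mathbf{V_p}$ be the variety it generates together with the nilpotent groups. Thus $G\in\mathbf{V_p}$ if $G$ is a quotient of a subgroup of some $G_1\times N$, with $G_1\in\mathbf{G_p}\star\mathbf{Ab}$ and $N$ nilpotent.

**Definition 1** *Let $K$ be a field and let $\omega\in K$ have multiplicative order $m\ge2$. For $a\in\mathbb Z_m^n$, the* character *$\chi_a:\{0,1\}^n\to K$ is $\chi_a(x)=\omega^{\sum_l a_lx_l}$. We denote by $\mathcal S(n,t)$ the set of $K$-linear combinations of at most $t$ characters.*

Projections do not increase the number of terms. Under sums and products of functions, the numbers of terms at most add and multiply, respectively.

**Fact 2** *[BST90] For every $G\in\mathbf{G_p}\star\mathbf{Ab}$ there are a finite field $K$ and $\omega\in K$ such that every boolean function computed by a program of length $s$ over $G$ lies in $\mathcal S(n,s^{O(1)})$.*

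**Proof.** Take $K$ to be a splitting field for $G$ of characteristic $p$ with $|K|\ge3$, and let $\omega$ generate $K^*$. A normal $p$-subgroup acts trivially on every irreducible module in characteristic $p$. So all irreducible $KG$-modules have dimension one, and the regular representation is upper triangular in a suitable basis.

An entry of the product of the $s$ emitted matrices is a sum over $s^{O(1)}$ nondecreasing sequences of indices. In each summand, a diagonal factor is a nowhere-zero function of one variable, hence a multiple of a character. There are fewer than $|G|$ other factors, each a combination of two characters. Finally, the indicator of acceptance is a fixed linear combination of entries. ∎

## 3 Learning from Hitting Sets

**Theorem 3** *For every prime $p$ and every $G\in\mathbf{G_p}\star\mathbf{Ab}$, $\mathcal B(G)$ is learnable by a deterministic algorithm that asks $(s\log n)^{O(1)}$ nonadaptive Membership queries and runs in time polynomial in $n$ and $s$. The hypothesis is a multiplicity automaton.*

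The algorithm of [GT09] builds an automaton from assignments of logarithmic weight, of which there are superpolynomially many. We replace them with the following set.

**Theorem 4** *Fix $m\ge2$. Given $n$ and $t$, one can construct in deterministic time polynomial in $n$ and $t$ a set $H(n,t)\subseteq\{0,1\}^n$ such that, for every field $K$ and every $\omega\in K$ of order $m$, no nonzero function in $\mathcal S(n,t)$ vanishes on all of $H(n,t)$.*

The proof is in Appendix A. It assigns part of the variables to $O(\log nt)$ blocks and gives all variables in a block the same value. A linear combination of the resulting restrictions cancels every character that is far from a certain distinguished character, without cancelling the whole function. Up to that character, what remains is a short sum of functions of $O(\log nt)$ variables each, which can be hit algebraically.

### 3.1 The Learning Algorithm

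We begin with a standard hashing argument that reduces the number of variables.

**Lemma 5** *Suppose $\mathcal B(G)$ has a deterministic nonadaptive Learner running in time $T(n,s)$, with $T$ nondecreasing in $n$. Then, for some $n'=(s\log n)^{O(1)}$, it has one that asks $(n')^{O(1)}T(n',s)$ queries and runs in time $(ns)^{O(1)}T(n',s)$.*

**Proof.** For each of the first $\lceil3s^2\log n\rceil$ primes $\pi$, learn the projection $f_\pi$ of the target $f$ given by $x_i=y_{i\bmod\pi}$. Let $X$ be the query set used for $f_\pi$. Two programs of length at most $s$ that agree on $X$ are equivalent. So $y_j$ is irrelevant to $f_\pi$ exactly when negating it changes no value on $X$. By also querying the neighbors of the points of $X$, we find the relevant variables of $f_\pi$.

The set $R$ of indices of relevant variables of $f$ has size at most $s$. For each $i$, reduction modulo $\pi$ is injective on $R\cup\{i\}$ for all but $s^2\log n$ primes. When it is injective, $i\in R$ if and only if $y_{i\bmod\pi}$ is relevant to $f_\pi$. A majority vote therefore determines $R$. Choose $\pi$ injective on $R$. Renaming the relevant variables in the hypothesis for $f_\pi$, and setting the others to $0$, gives a hypothesis for $f$. ∎

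**Proof (of Theorem 3).** By Fact 2, $f\in\mathcal S(n,t)$ with $t=s^{O(1)}$. Put $H_i=H(i,t)$. For every $i$, query all strings in
$$H_i\times H_{n-i}\qquad\text{and}\qquad H_i\times\{0,1\}\times H_{n-i-1}.$$
If all answers are $0$, then $f=0$. Otherwise, let $W_i$ be the span of the functions $f(u,\cdot)$ for $u\in\{0,1\}^i$. All its elements are combinations of the same $t$ characters. Hence $\dim W_i\le t$, and restriction to $H_{n-i}$ is injective on $W_i$.

The functions $f(u,\cdot)$ with $u\in H_i$ already span $W_i$. If they did not, some linear functional $\mu$ would vanish on them but not on $W_i$. Then $u\mapsto\mu(f(u,\cdot))$ would be a nonzero member of $\mathcal S(i,t)$ vanishing on $H_i$.

Gaussian elimination on the answers thus finds sets $U_i\subseteq H_i$ indexing bases of the $W_i$. It also finds the matrices $M_i^0,M_i^1$ with
$$f(ub,\cdot)=\sum_{v\in U_i}M_i^b[u,v]\,f(v,\cdot)\qquad(u\in U_{i-1},\ b\in\{0,1\}).$$
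Here $U_0$ contains just the empty string, so by induction $f(x)=M_1^{x_1}\cdots M_n^{x_n}\,(f(v))_{v\in U_n}$. This is a multiplicity automaton with at most $(n+1)t$ states, obtained in polynomial time.

Lemma 5 reduces the number of queries to $(s\log n)^{O(1)}$, but may permute the variables. To restore their order, repeat the construction above, answering its queries with the hypothesis already found. ∎

### 3.2 Interpretation in Circuit Terms

We list the layers of a circuit from output to input, and allow MOD gates arbitrary accepting sets. Programs over the wreath product $\mathbb Z_p\wr\mathbb Z_m\in\mathbf{G_p}\star\mathbf{Ab}$ polynomially simulate $\mathrm{MOD}_p\circ\mathrm{MOD}_m$ circuits [BST90]. Theorems 3 and 4 therefore give:

**Corollary 6** *For every prime $p$ and every $m$, $\mathrm{MOD}_p\circ\mathrm{MOD}_m$ circuits of size $s$ on $n$ variables are learnable from nonadaptive Membership queries in deterministic time polynomial in $n$ and $s$. Within the same time one can list a set of assignments that contains a satisfying assignment for every satisfiable circuit of this kind.*

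## 4 Learning with a Nilpotent Factor

The variety $\mathbf{V_p}$ contains groups in neither of the two classes of [GT09], such as the dihedral group of order 24. Multiplicity automata in characteristic $p$ no longer suffice for it. For example, a nonabelian group of order 8 computes inner product modulo 2, whose matrix has exponential rank in odd characteristic.

**Theorem 7** *Let $G\in\mathbf{V_p}$ for some prime $p$.*

1. *Two inequivalent programs of length at most $s$ over $G$ differ on an assignment of weight $O(\log s)$, and on a fraction $s^{-O(1)}$ of all assignments. Moreover, $\mathcal B(G)$ can be identified from $s^{O(1)}\log n$ nonadaptive Membership queries.*
2. *$\mathcal B(G)$ is learnable from nonadaptive Membership queries in deterministic time $n^{O(1)}2^{(\log s)^{O(1)}}$.*

The two parts use different algorithms, both given in Appendix B.

### 4.1 Interpretation in Algebraic Terms

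The next theorem, proved in Appendix C, describes what lies outside the varieties $\mathbf{V_p}$.

**Theorem 8** *Let $G$ be a solvable group that belongs to no $\mathbf{V_p}$.*

1. *If $G'$ is nilpotent, then the AND of $n$ variables has programs of length $n^{O(\sqrt n)}$ over $G$, and $\mathcal B(G)$ cannot be identified from polynomially many Membership queries.*
2. *If $G'$ is not nilpotent, there are primes $p\ne q$ such that programs over $G$ polynomially simulate $\mathrm{MOD}_p\circ\mathrm{MOD}_q\circ\mathrm{AND}_2$ circuits. If $\mathcal B(G)$ can be identified from polynomially many Membership queries, then these circuits need size $2^{\Omega(n)}$ to compute AND.*

The lower bound in part (2) is a degree-two case of the Constant Degree Hypothesis of [BST90], which is still open [KS26, Tom26]. Part (1) and Theorem 7 give an unconditional classification.

**Corollary 9** *Let $G'$ be nilpotent, as it is when $G$ is metabelian or supersolvable. Then $\mathcal B(G)$ can be identified from polynomially many Membership queries if and only if $G\in\mathbf{V_p}$ for some prime $p$.*

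### 4.2 Open Questions and Related Work

A randomized polynomial-time Learner for $\mathbf{G_p}\star\mathbf{Ab}$ can be assembled from earlier work. The lower bound of [BST90] and the restriction argument of [IKK22, Remark 2.3] show that inequivalent programs disagree on an inverse-polynomial fraction of inputs. Random sets can then replace the sets $H_i$ above. The contribution of Theorems 3 and 4 is to reach polynomial time with no randomness and no error.

Sums of characters are special read-once oblivious algebraic branching programs. Such programs have quasipolynomial-size hitting sets [FS13, FSS14], and polynomial size was recently obtained for sums of powers of linear forms in characteristic zero [BLM+26]. Those constructions evaluate at points of a large field, which Membership queries cannot do. Closest to Theorem 4 are the results of Lu [Lu12] and Bshouty [Bsh14] on sparse polynomials over small fields, and our Lemma 13 is a result of their type. For $m=2$, Theorem 4 follows easily from small-bias spaces. For larger $m$, the cube is not a subgroup of $\mathbb Z_m^n$ and the characters are linearly dependent on it. The passage from hitting sets to automata in Section 3.1 follows [GT09, FS13].

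On the nilpotent side, [CGHT14] learns constant-degree polynomials modulo a composite when each variable occurs a bounded number of times. Idziak, Kawałek, Krzaczkowski and Weiß [IKKW22] classify the groups with tractable program satisfiability, assuming the Constant Degree Hypothesis and the randomized Exponential Time Hypothesis. They also treat some groups unconditionally. Our Lemma 15, an exponential lower bound for AND, may overlap with those results, and we claim no priority for it. The short programs in Theorem 8(1) come from the method of [BBR94], as adapted to circuits and groups in [IKK22, IKKW22].

We do not know whether all of $\mathbf{V_p}$ is learnable in polynomial time, nor whether the query set in Theorem 7(1) can be constructed efficiently. We also leave open whether the Learner in Theorem 3 can be made to output a program over $G$.

## 5 Conclusions and Future Work

Membership queries alone suffice to learn programs over $\mathbf{G_p}\star\mathbf{Ab}$ in deterministic polynomial time. A nilpotent direct factor keeps the query complexity polynomial and the time complexity quasipolynomial. By Theorem 8, polynomial identification of any other group requires a new circuit lower bound. The running time for $\mathbf{V_p}$ faces no such known obstacle, and seems the natural next problem.

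## References

[AGHP92] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3, 1992.

[Alo21] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021.

[AMN98] Y. Azar, R. Motwani, and J. Naor. Approximating probability distributions using small sample spaces. *Combinatorica*, 18, 1998.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

[Bar89] D.A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. *Journal of Computer and System Sciences*, 38, 1989.

[BBR94] D.A. Mix Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity*, 4, 1994.

[BBTV97] F. Bergadano, N.H. Bshouty, C. Tamon, and S. Varricchio. On learning branching programs and small depth circuits. In *EuroCOLT*, 1997.

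[BLM+26] S. Bhardwaj, F. Lakhani, P. Mukhopadhyay, R. Saptharishi, P. Shastri, and A.K. Sinhababu. Hitting sets from derivations: Waring rank and noncommutative ABPs. arXiv:2609.34436, 2026.

[Bsh14] N.H. Bshouty. Testers and their applications. In *ITCS*, 2014.

[BST90] D.A. Mix Barrington, H. Straubing, and D. Thérien. Non-uniform automata over groups. *Information and Computation*, 89, 1990.

[CGHT14] A. Chattopadhyay, R. Gavaldà, K.A. Hansen, and D. Thérien. Learning read-constant polynomials of constant degree modulo composites. *Theory of Computing Systems*, 55, 2014.

[FS13] M.A. Forbes and A. Shpilka. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. In *FOCS*, 2013.

[FSS14] M.A. Forbes, R. Saptharishi, and A. Shpilka. Hitting sets for multilinear read-once algebraic branching programs, in any order. In *STOC*, 2014.

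[GNS+16] P. Gopalan, N. Nisan, R.A. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In *ITCS*, 2016.

[GT09] R. Gavaldà and D. Thérien. An algebraic perspective on Boolean function learning. In *ALT*, 2009. Numbering refers to the version of April 2010.

[GTT06] R. Gavaldà, P. Tesson, and D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204, 2006.

[IKK22] P.M. Idziak, P. Kawałek, and J. Krzaczkowski. Complexity of modular circuits. In *LICS*, 2022. Numbering refers to arXiv:2106.02947.

[IKKW22] P.M. Idziak, P. Kawałek, J. Krzaczkowski, and A. Weiß. Satisfiability problems for finite groups. In *ICALP*, 2022.

[INW94] R. Impagliazzo, N. Nisan, and A. Wigderson. Pseudorandomness for network algorithms. In *STOC*, 1994.

[KS01] A.R. Klivans and D. Spielman. Randomness efficient identity testing of multivariate polynomials. In *STOC*, 2001.

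[KS26] V. Krishan and J. Sarma. On CC$^0$ lower bounds for AND via torus polynomials. arXiv:2607.10236, 2026.

[Lu12] C.-J. Lu. Hitting set generators for sparse polynomials over any finite fields. In *CCC*, 2012.

[NN93] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22, 1993.

[TB98] G. Tardos and D.A. Mix Barrington. A lower bound on the mod 6 degree of the OR function. *Computational Complexity*, 7, 1998.

[Tom26] T.S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

# Appendices

## Appendix A: Proof of Theorem 4

For a boolean variable $x$ and $\gamma\in\mathbb Z_m$, define the linear operator
$$\partial_{x,\gamma}\,g=g|_{x=1}-\omega^\gamma g|_{x=0}.$$
It replaces a factor $\omega^{ax}$ by the constant $\omega^a-\omega^\gamma$, which is zero exactly when $a=\gamma$. Operators on different variables commute. Our first lemma is a form of the lower bound of [BST90].

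**Lemma 10** *Let $g\in\mathcal S(n,t)$ be nonzero. There are a set $T\subseteq[n]$ with $|T|\le m\ln t$ and an operator $\theta=\prod_{l\in T}\partial_{x_l,\gamma_l}$ such that $\theta g$ is a nonzero multiple of a character in the remaining variables. In particular, if $n>m\ln t$, then $g$ is nonzero on at least two points.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $\gamma$ be the most frequent exponent of $x_1$ among the terms of $g$. Then $\partial_{x_1,\gamma}g$ has at most $(1-1/m)t$ terms. If it is nonzero, apply the induction hypothesis to it and add $1$ to $T$. The bound holds because $1+m\ln(1-1/m)\le0$. If it is zero, then $g=\omega^{\gamma x_1}g|_{x_1=0}$, and we apply the induction hypothesis to $g|_{x_1=0}$.

Since $\theta g$ never vanishes, every assignment to the variables outside $T$ extends to a point where $g\neq0$. This gives the last statement. ∎

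We use three known constructions.

**Fact 11** *The following objects can be constructed deterministically, in time polynomial in their size bounds and in $n$.*

1. *[NN93] A multiset in $\{0,1\}^n$ of size $(2^L\log n/\varepsilon)^{O(1)}$ whose projection to any set of at most $L$ coordinates is within total variation distance $\varepsilon$ of uniform.*
2. *[AMN98] For fixed $m$, an $\varepsilon$-biased multiset in $\mathbb Z_m^n$ of size $(n/\varepsilon)^{O(1)}$. That is, every nontrivial complex character of $\mathbb Z_m^n$ has average of absolute value at most $\varepsilon$ on it.*
3. *(Powers of expanders, see [Alo21].) For any $M$, a regular multigraph on $M$ vertices, of degree $(2/\varepsilon)^{O(1)}$, in which a uniform directed edge lies in $A\times B$ with probability at most $|A||B|/M^2+\varepsilon$, for all vertex sets $A,B$.*

We need to hash into $r$ blocks with failure probability $2^{-r}$, using a family of size only $2^{O(r)}$. An almost $\Theta(r)$-wise independent family would have size $r^{\Omega(r)}$. To avoid this loss we recycle random bits along expander edges, as in [INW94].

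**Lemma 12** *Let $r\ge2$ be a power of two with $n\le2^r$. One can construct in time $2^{O(r)}$ a multiset $\mathcal H$ of maps $[n]\to[r]$ such that, for every $E\subseteq[n]$ with $|E|\ge64r$,*
$$\Pr_{h\in\mathcal H}\big[\,|h(E)|\le r/2\,\big]\le2^{-r}.$$

**Proof.** Put $L_i=(4/3)^iL_0$, and define
$$\rho_0=\exp(-1/16),\qquad \rho_{i+1}=\rho_i\big(1+4\exp(-L_{i+1}/16)\big).$$
Fix the integer constant $L_0$ large enough that $\rho_i\le\exp(-1/32)$ for all $i$. We construct multisets $\mathcal H_i$ such that, whenever $J\subseteq[r]$ has size $r/2$ and $|E|\le L_i$,
$$\Pr_{h\in\mathcal H_i}[h(E)\subseteq J]\le\rho_i^{|E|}.\tag{1}$$

For $\mathcal H_0$, evaluate all polynomials of degree less than $L_0$ over $\mathbb F_{2^r}$ at $n$ distinct points, and keep $\log r$ bits of each value. This family has size $2^{L_0r}$, and the probability in (1) is $2^{-|E|}$.

Given $\mathcal H_i$, let $L=L_{i+1}$ and $\varepsilon=\exp(-L/8)$. Choose $b\in\{0,1\}^n$ from the multiset of Fact 11(1). Independently, choose a directed edge $(h_0,h_1)$ of the graph of Fact 11(3) on the vertex set $\mathcal H_i$. The maps $h(l)=h_{b_l}(l)$ form $\mathcal H_{i+1}$.

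Let $1\le|E|\le L$, and let $E_0,E_1$ be the parts into which $b$ splits $E$. For uniform $b$, Hoeffding's inequality shows that some part has size above $3L/4=L_i$ with probability at most $2\varepsilon$. For our $b$, this probability is at most $3\varepsilon$. For every other value of $b$, the probability that $h_0(E_0)\subseteq J$ and $h_1(E_1)\subseteq J$ is at most $\rho_i^{|E_0|}\rho_i^{|E_1|}+\varepsilon$. Since $\rho_i^{|E|}\ge\exp(-L/16)$,
$$\Pr[h(E)\subseteq J]\le\rho_i^{|E|}+4\varepsilon\le\rho_i^{|E|}\big(1+4\exp(-L/16)\big)\le\rho_{i+1}^{|E|}.$$

Let $\mathcal H$ be the first $\mathcal H_i$ with $L_i\ge64r$. There are $O(\log r)$ steps, and step $j$ multiplies the size by $(2^{L_j}r)^{O(1)}$. The $L_j$ sum to $O(r)$, so size and time are $2^{O(r)}$.

Finally, apply (1) to a subset of $E$ of size $64r$ and sum over $J$. The failure probability is at most $2^r\exp(-2r)\le2^{-r}$. ∎

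The next lemma combines the powering construction of [AGHP92] with the choice of exponents of [KS01].

**Lemma 13** *In time polynomial in $n$, $t$ and $2^D$ one can construct $Z\subseteq\{0,1\}^n$ with the following property. Over any field $K$, if $\psi:\{0,1\}^n\to K$ is a nonzero sum of at most $t$ functions, each depending on at most $D$ variables, then $\psi$ is nonzero somewhere on $Z$.*

**Proof.** Let $M=t2^D$, let $\pi$ be the least odd prime above $nM^2$, and let $W=(n+1)\pi$. Let $F=\mathbb F_{2^e}$, with $e$ least such that $2^e>WM^2$, and let $\mathrm{Tr}:F\to\mathbb F_2$ be the trace. For $\tau\in\mathbb Z_\pi$ put
$$w_l=l\pi+(\tau^l\bmod\pi),$$
so that $0<w_1<\dots<w_n<W$. The set $Z$ consists of the points $z$ with
$$z_l=\mathrm{Tr}(\alpha^{w_l}y)\qquad(\tau\in\mathbb Z_\pi,\ \alpha,y\in F).$$

*Case 1: $K$ does not have characteristic 2.* Write $\psi=\sum_Ac_A(-1)^{\sum_{l\in A}z_l}$, with at most $M$ distinct sets $A$ and nonzero coefficients. Fix any $\tau$. The polynomials $\sum_{l\in A}X^{w_l}\in\mathbb F_2[X]$ are distinct and have degree below $W$. So at some $\alpha\in F$ their values $\beta_A$ are distinct. The maps $y\mapsto(-1)^{\mathrm{Tr}(\beta_Ay)}$ are then distinct homomorphisms from $(F,+)$ to $K^*$, and hence linearly independent. Some $y$ therefore gives $\psi(z)\ne0$.

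*Case 2: $K$ has characteristic 2.* Work in a field containing $K$ and $F$. Write $\psi=\sum_Ac_A\prod_{l\in A}z_l$, again with at most $M$ nonzero terms. Let $d\le D$ be its degree. We may assume $d\ge1$.

Substitute $z_l=\sum_{j<e}\alpha^{2^jw_l}y^{2^j}$ and reduce modulo $y^{2^e}-y$. In a product of factors $y^{2^j}$, two equal factors merge into one, with $j$ increased by one modulo $e$. So a product of at most $d$ factors reduces to $y^{2^d-1}$ only when its factors are exactly $y,y^2,\dots,y^{2^{d-1}}$. The coefficient of $y^{2^d-1}$ is therefore $\Phi(\alpha)$, where
$$\Phi(X)=\sum_{|A|=d}c_A\sum_{\beta}X^{\sum_{l\in A}2^{\beta(l)}w_l}$$
and $\beta$ ranges over the bijections $A\to\{0,\dots,d-1\}$.

For $A=\{l_0<\dots<l_{d-1}\}$, the strict rearrangement inequality shows that the inner sum is monic of degree $d_A=\sum_j2^jw_{l_j}<2^dW$. Modulo $\pi$ we have $d_A\equiv\sum_j2^j\tau^{l_j}$. As $\pi$ is odd, different sets $A$ give different polynomials in $\tau$ over $\mathbb F_\pi$, each of degree at most $n$. Since $\pi>nM^2$, some $\tau$ makes all the $d_A$ distinct.

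For this $\tau$, the polynomial $\Phi$ is nonzero and has degree below $|F|$, so $\Phi(\alpha)\ne0$ for some $\alpha\in F$. The reduced polynomial in $y$ is then nonzero and has degree below $|F|$. So some $y\in F$ gives $\psi(z)\ne0$. ∎

**Proof (of Theorem 4).** For $n\le1$ take the whole cube. Otherwise let $k=\lfloor m\ln t\rfloor+1$, so that $2^k>t$. Let $r$ be the least power of two that is at least $\max(20k,\log n)$, and let $\varepsilon=m^{-k-r}/(4t)$. Construct

- the family $\mathcal H$ of Lemma 12;
- an $\varepsilon$-biased multiset $\mathcal D$ in $\mathbb Z_m^n$;
- the set $Z$ of Lemma 13, with $D=k+64r$.

Introduce boolean variables $y_{j,c}$ for $j\in[r]$ and $c\in\mathbb Z_m\setminus\{0\}$. For $h\in\mathcal H$ and $\sigma\in\mathcal D$, define $x=x(z,y)$ by
$$x_l=\begin{cases}z_l&\text{if }\sigma_l=0,\\ y_{h(l),\sigma_l}&\text{otherwise.}\end{cases}$$
Let $H(n,t)$ consist of these points, for all $h$, $\sigma$, $z\in Z$ and all $2^{(m-1)r}$ values of $y$. Since $r=O(\log nt)$, the construction takes polynomial time.

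Now let $g\in\mathcal S(n,t)$ be nonzero, and take $T$ and $\theta$ from Lemma 10, so that $|T|<k$. Divide $g$ by $\theta g$, which is a multiple of a character not involving the variables in $T$. This changes neither the zeros of $g$ nor its number of terms. We may thus assume that
$$g=\sum_{i\le t}c_i\chi_{a_i}\qquad\text{and}\qquad\theta g=1.$$
Let $E_i=\{l\notin T:a_{il}\ne0\}$, and call term $i$ *heavy* if $|E_i|\ge64r$. Since $t2^{-r}<1$, we can fix $h\in\mathcal H$ with $|h(E_i)|>r/2$ for every heavy $i$.

After the substitution, the exponent of $y_{j,c}$ in term $i$ is
$$v_{ijc}=\sum_{l:\ h(l)=j,\ \sigma_l=c}a_{il}\in\mathbb Z_m.$$

**Claim a.** Some $\sigma\in\mathcal D$ vanishes on $T$ and gives every heavy term at least $k$ nonzero exponents $v_{ijc}$.

*Proof of Claim a.* Put $u_{ij}=\sum_{l\notin T,\ h(l)=j}\sigma_la_{il}$. If $\sigma$ vanishes on $T$, then $u_{ij}=\sum_cc\,v_{ijc}$. So it suffices to make at least $k$ of the $u_{ij}$ nonzero, for each heavy $i$.

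First let $\sigma$ be uniform in $\mathbb Z_m^n$, and fix a heavy $i$. The restriction $\sigma|_T$ and the sums $u_{i1},\dots,u_{ir}$ are independent. For $j\in h(E_i)$, the sum $u_{ij}$ is uniform on a nontrivial subgroup of $\mathbb Z_m$, so it is nonzero with probability at least $1/2$. The number $X_i$ of nonzero sums therefore satisfies
$$\Pr[X_i<k]\le2^k\,\mathbb E[2^{-X_i}]\le2^k(3/4)^{r/2}\le8^{-k}\le1/(4t).$$

By Fourier inversion, the probability that a homomorphism defined on $\mathbb Z_m^n$ takes a given value changes by at most $\varepsilon$ when $\sigma$ is drawn from $\mathcal D$ instead. Apply this to $\sigma|_T$ and to $(\sigma|_T,u_{i1},\dots,u_{ir})$. Under $\mathcal D$ we obtain
$$\Pr[\sigma|_T=0]\ge m^{-|T|}-\varepsilon,\qquad \Pr[\sigma|_T=0,\ X_i<k]\le\frac{m^{-|T|}}{4t}+m^r\varepsilon.$$
Both $\varepsilon$ and $tm^r\varepsilon$ are at most $m^{-|T|}/4$. The required event thus has probability at least $m^{-|T|}/4>0$. *(End of proof of Claim a.)*

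Fix such a $\sigma$, and put $\tilde g(z,y)=g(x(z,y))$.

**Claim b.** There are nonzero $\gamma_{j,c}\in\mathbb Z_m$ such that $\Delta=\prod_{j,c}\partial_{y_{j,c},\gamma_{j,c}}$ annihilates every heavy term of $\tilde g$.

*Proof of Claim b.* Choose the $\gamma_{j,c}$ independently and uniformly among the nonzero residues. Term $i$ is annihilated if $\gamma_{j,c}=v_{ijc}$ for some pair $(j,c)$. By Claim a, a heavy term survives with probability at most $(1-1/m)^k<1/t$. *(End of proof of Claim b.)*

Thus $\psi=\Delta\tilde g$ is a function of $z$ that is a sum of at most $t$ terms, each depending on at most $|T|+64r\le D$ variables. It remains to see that $\psi\ne0$. We have $x_l=z_l$ for $l\in T$, so applying $\theta$ to these variables gives $\theta\tilde g=1$. Since $\theta$ commutes with $\Delta$,
$$\theta\psi=\Delta1=\prod_{j,c}(1-\omega^{\gamma_{j,c}})\ne0.$$

By Lemma 13, $\psi(z)\ne0$ for some $z\in Z$. But $\psi(z)$ is a linear combination of the values $g(x(z,y))$, and all the points $x(z,y)$ lie in $H(n,t)$. ∎

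## Appendix B: Proof of Theorem 7

Let $G$ be a quotient of a subgroup of $G_1\times N$, and take $K$, $\omega$ and $m$ from Fact 2 for $G_1$. Call $f$ an *$(N,t)$-function* if
$$f(x)=g_{Q(x)}(x),$$
where $Q(x)$ is the value of a program over $N$, of any length, and $g_\nu\in\mathcal S(n,t)$ for each $\nu\in N$. This property is preserved by projections.

A program of length $s$ over $G$ lifts, instruction by instruction, to one over $G_1\times N$. For each value of its second component, acceptance is decided by the first. So it computes an $(N,t)$-function with $t=s^{O(1)}$.

A *block cube* of dimension $d$ is given by an ordered list of disjoint nonempty sets $B_1,\dots,B_d$ of variables. Its points $x(y)$, for $y\in\{0,1\}^d$, assign $y_j$ to the variables of $B_j$ and $0$ to all others. The next lemma uses the technique of [TB98].

**Lemma 14** *For every nilpotent group $N$ there is a polynomial $b_N$ such that the value of every program over $N$ on at least $b_N(d)$ variables is constant on some block cube of dimension $d$.*

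**Proof.** First let $N$ be a $q$-group, and put $e=|N|$. Its regular representation over $\mathbb F_q$ can be made unitriangular. An instruction then emits $I+A+x_lB$, with $A$ and $B$ strictly upper triangular. So the entries of the value $Q(x)$ are polynomials of degree less than $e$. Hence the indicator $P(x)$ of the condition $Q(x)\ne Q(0)$ is such a polynomial too.

Suppose $P$ vanishes on the cube given by $B_1,\dots,B_{i-1}$, where $i\le d$. For $i=1$ this just says that $P(0)=0$. Take a tuple $z$ of $(q-1)ed^e+1$ fresh variables, and set all other unused variables to $0$. Expand $P$ as a multilinear polynomial in $y_1,\dots,y_{i-1}$. It has at most $d^e$ coefficients $P_j(z)$, each of degree at most $e$ and vanishing at $z=0$.

The polynomial $\prod_j(1-P_j(z)^{q-1})$ is the indicator of their common zeros. Its degree is less than the number of variables in $z$, so on the cube it cannot be the indicator of a single point. Let $B_i$ be the support of a nonzero boolean common zero. Then $P$ vanishes on the enlarged cube. In total we use $O(d^{e+1})$ variables.

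A general $N$ is the direct product of its Sylow subgroups. Treat them in turn, each inside the cube obtained for the previous one. A block cube inside a block cube is again a block cube, and the resulting bound is a composition of a fixed number of polynomials. ∎

**Lemma 15** *There is $\kappa=O(\log t)$ such that no $(N,t)$-function on at least $\kappa$ variables is nonzero at exactly one point.*

**Proof.** Let $D=b_N(1)$, $\ell=\lfloor m2^D\ln t\rfloor+1$ and $\kappa=D\ell$. After negating variables, assume $f(0)\ne0$, and put $g=g_{Q(0)}$. For $u\in\{0,1\}^\ell$ and $y\in\{0,1\}^D$, let
$$x(u,y)=(y_1u,\dots,y_Du,0,\dots,0).$$
The function
$$\Gamma(u)=\prod_{y\in\{0,1\}^D}g(x(u,y))$$
lies in $\mathcal S(\ell,t^{2^D})$ and is nonzero at $0$. By Lemma 10, it is also nonzero at some $u\ne0$.

For this $u$, the map $y\mapsto Q(x(u,y))$ is the value of a program on $D$ variables. By Lemma 14, it equals $Q(0)$ at some $y\ne0$. Then $x(u,y)\ne0$, and $f(x(u,y))=g(x(u,y))\ne0$. ∎

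**Proof (of Theorem 7, part 1).** The difference of the two functions is a nonzero $(N\times N,2t)$-function. Let $A$ be its support, and take $\kappa=O(\log s)$ from Lemma 15. Pick a point of $A$ of minimum weight and fix its zero coordinates. The restriction is nonzero at exactly one point, so that weight is less than $\kappa$.

For the density, we argue as in [IKK22]. While the support has more than one point, choose a variable that is not constant on it and fix it to its less frequent value. After at most $\log|A|$ steps one point remains. Hence $n-\log|A|<\kappa$, that is, $|A|>2^{n-\kappa}$.

There are $2^{O(s\log n)}$ programs of length at most $s$. By a union bound, some set of $O(2^\kappa s\log n)$ assignments separates all inequivalent pairs. The Learner finds such a set by exhaustive search and queries it. ∎

For part 2 we need to compute a missing value without enumerating all programs of length $s$.

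**Lemma 16** *There are a number $k$, polynomial in $\log t$, and a deterministic procedure running in time $2^{k^{O(1)}}$, that do the following. Given the values of a $0/1$-valued $(N,t)$-function at all but one point of $\{0,1\}^k$, the procedure returns the missing value.*

**Proof.** By negating variables, assume the missing point is $0$. Let $\ell=\lfloor m\ln t\rfloor+1$ and $k=b_{N\times N}(2\ell)$. Call $F:\{0,1\}^k\to\{0,1\}$ *admissible* if there is a program over $N$ with the following property: for every block cube of dimension $2\ell$ on which its value is constant, some $\gamma\in\mathbb Z_m^\ell$ satisfies
$$\partial_{y_1,\gamma_1}\cdots\partial_{y_\ell,\gamma_\ell}F(x(y))=0$$
identically in $y_{\ell+1},\dots,y_{2\ell}$.

The true function is admissible. Indeed, on a cube where $Q$ is constant it is a combination of at most $t$ characters. Choosing each $\gamma_j$ as the most frequent exponent of $y_j$ among the surviving terms leaves at most $(1-1/m)^\ell t<1$ terms.

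Two admissible functions $F,F^*$ cannot differ only at $0$. To see this, apply Lemma 14 to $N\times N$ to get a cube of dimension $2\ell$ on which both witnessing programs are constant. An operator on its first $\ell$ variables annihilates $F$. Reversing the order of the blocks, an operator on its last $\ell$ variables annihilates $F^*$. Their product annihilates $F-F^*$. But on this cube $F-F^*$ is, up to sign, the indicator of $y=0$, which the product maps to $\prod_{j\le2\ell}(-\omega^{\gamma_j})\ne0$.

So exactly one of the two completions is admissible, and it suffices to test both. The maps $\{0,1\}^k\to N$ that are values of programs form a group under pointwise product, generated by at most $k|N|^2$ instructions. This group has exponent dividing $|N|$ and nilpotency class at most the class $c$ of $N$. Its $i$-th lower central factor has $O(k^i)$ generators, so its order is $2^{O(k^c)}$. We list its elements by closing the generators under multiplication. For each element, we examine the at most $(2\ell+1)^k$ block cubes and the $m^\ell$ choices of $\gamma$. ∎

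**Proof (of Theorem 7, part 2).** Take $k$ from Lemma 16 and query all assignments of weight less than $k$. The hypothesis consists of the answers and the following evaluation procedure. It moves a Hamming ball toward the input, as is done for functions of low sensitivity in [GNS+16].

On input $x$, compute for $i=0,\dots,n$ the table of values $f(x_1\dots x_i,z)$, for all $z\in\{0,1\}^{n-i}$ of weight less than $k$. Table $0$ consists of the answers, and table $n$ contains $f(x)$.

Consider an entry $z$ of table $i+1$. If $(x_{i+1},z)$ has weight less than $k$, the value is already in table $i$. Otherwise its weight is exactly $k$. Fix the prefix $x_1\dots x_i$, leave free the $k$ variables in the support of $(x_{i+1},z)$, and set the others to $0$. Table $i$ contains all values of this projection but the required one, which Lemma 16 supplies.

Querying and evaluation take time $n^{O(k)}2^{k^{O(1)}}$. Lemma 5 improves this to $(ns)^{O(1)}(s\log n)^{O(k)}2^{k^{O(1)}}$. Since $k\log\log n\le k^2+(\log\log n)^2$ and $k=(\log s)^{O(1)}$, this is $n^{O(1)}2^{(\log s)^{O(1)}}$. ∎

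## Appendix C: Proof of Theorem 8

If AND has a program of length $s$, then so do the indicators of all $2^n$ points. An adversary answering $0$ forces $2^n-1$ Membership queries to distinguish them. In both parts it is therefore enough to construct the stated programs.

**Lemma 17** *Let $A/B$ be a chief factor of $G$ that is an elementary abelian $p$-group. Let $h\in G$ act on it, by conjugation, with prime order $q\ne p$. There is a homomorphism $\lambda:A\to\mathbb F_p$ with the following property. Suppose $P_1,\dots,P_t$ are integer-valued functions on $\{0,1\}^n$ and each $h^{P_i(x)}$ is the value of a program of length at most $L$. Then, for all $\varphi_i:\mathbb Z_q\to\mathbb F_p$, some program of length $O(tL)$ has values in $A$ and has image $\sum_i\varphi_i(P_i(x))$ under $\lambda$.*

**Proof.** Choose $v\in A$ whose class in $A/B$ is moved by $h$. Choose $\lambda$, trivial on $B$, so that $\psi(j)=\lambda(h^jvh^{-j})$ is a nonconstant function on $\mathbb Z_q$.

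The functions $j\mapsto\psi(aj+b)$, for $a,b\in\mathbb Z_q$, span all functions $\mathbb Z_q\to\mathbb F_p$. It is enough to check this over the algebraic closure. There the span is translation invariant and $p\ne q$, so it is spanned by characters of $\mathbb Z_q$. It contains a nontrivial character, and the substitutions $j\mapsto aj$ give all the others.

Each $\varphi_i$ is thus a sum of boundedly many of these functions. Concatenate the corresponding programs $h^{aP_i+b}\,v\,h^{-aP_i-b}$. ∎

**Proof (of part 1).** Let $R$ be the last term of the lower central series of $G$. Then $R\subseteq G'$, $[R,G]=R$, and $G/R$ is nilpotent.

Suppose $R$ is a $p$-group, possibly trivial. Write the nilpotent group $G'$ as $P\times U$, where $P$ is its Sylow $p$-subgroup. Both factors are normal in $G$. We have $G/U\in\mathbf{G_p}\star\mathbf{Ab}$, and $G/P$ is nilpotent because $R\subseteq P$. Since $G$ embeds in $G/U\times G/P$, it lies in $\mathbf{V_p}$, contrary to assumption.

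So the nilpotent group $R$ has nontrivial Sylow subgroups $R_1,R_2$ for distinct primes $p_1,p_2$. They are normal in $G$ and satisfy $[R_i,G]=R_i$. Choose chief factors $R_i/M_i$ of $G$. The action of $G$ on each is irreducible and nontrivial, so its image is not a $p_i$-group. Hence some $h_i\in G$ acts with prime order $q_i\ne p_i$, and Lemma 17 gives a homomorphism $\lambda_i:R_i\to\mathbb F_{p_i}$.

Write brackets for indicators. For a prime $q$ and $z\in\mathbb Z_q^d$,
$$\sum_{a\in\mathbb Z_q^d}\big([\langle a,z\rangle=0]-[\langle a,z\rangle=1]\big)=q^d\,[z=0].$$
Taking $z_l=x_l-1$ expresses a monomial of degree $d$ over $\mathbb F_{p_i}$ as a sum of $q_i^d$ functions of linear forms modulo $q_i$. By Lemma 17, every polynomial of degree $d$ over $\mathbb F_{p_i}$ is the image under $\lambda_i$ of an $R_i$-valued program of length $n^{O(d)}$.

Let $d_i$ be the least power of $p_i$ exceeding $\sqrt n$. There is a polynomial over $\mathbb F_{p_i}$ of degree less than $d_i$ that vanishes at $x\in\{0,1\}^n$ exactly when $d_i$ divides the number of zeros in $x$ ([BBR94]; see [IKK22, Fact 3.4]). Since $d_1d_2>n$, the only common zero of the two polynomials is $1^n$. Concatenate their programs. The value lies in $R_1\times R_2$, and the accepting set $\ker\lambda_1\times\ker\lambda_2$ gives AND with length $n^{O(\sqrt n)}$. ∎

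**Proof (of part 2).** Take a chief series of $G$ through $G'$. As $G'$ is not nilpotent, it acts nontrivially on some factor $A/B$. By solvability, this factor is an elementary abelian $p$-group for some $p$. The image of $G'$ in $\mathrm{Aut}(A/B)$ is a nontrivial normal subgroup of an irreducible group, so it is not a $p$-group. Hence some $h\in G'$ acts with prime order $q\ne p$.

Write $h=\prod_j[a_j,b_j]$ as a product of commutators. For boolean $x$ and $x'$,
$$\prod_j[a_j^{x},b_j^{x'}]=h^{xx'}.$$
So for every quadratic polynomial $P$ with coefficients in $\{0,\dots,q-1\}$, the element $h^{P(x)}$ is the value of a program of length $O(n^2)$. By Lemma 17, a $\mathrm{MOD}_p\circ\mathrm{MOD}_q\circ\mathrm{AND}_2$ circuit with $t$ gates is simulated by a program of length $O(tn^2)$ over $G$. ∎
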